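\documentclass{article}

\usepackage[lined,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Cost}{\mathsf{C}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Rk}{\mathsf{R}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\Ot}{\tilde{O}}

\begin{document}

\title{On Truncated Polynomial Multiplication in Orthogonal Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giorgi has shown that univariate multiplication has the same cost, up to a
constant, in Chebyshev basis and in monomial basis. We consider multivariate
expansions truncated to a downward closed set of $N$ indices, in any tensor
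product basis of orthogonal polynomials. We work in characteristic zero and
count the arithmetic operations of straight-line programs. For $o(\log N)$
variables, we determine the cost of the truncated product on every such set, up
to a factor $N^{o(1)}$, in terms of the exponents of rectangular matrix
multiplication. On hyperbolic crosses in a fixed number $D\geq 3$ of variables
the cost is exactly $N^{\omega/2+o(1)}$, against $N^{1+o(1)}$ in monomial
basis. The two problems thus have the same exponent if and only if $\omega=2$.
Finally, with no restriction on the number of variables, we show that
$O(N^{2-\varepsilon})$ operations suffice, for an absolute but non-explicit
$\varepsilon>0$.
\end{abstract}

\section{Introduction}

Functions of several variables are commonly approximated by finite Chebyshev,
Legendre or Hermite series. To limit the number of terms, one keeps the indices
of a finite \emph{lower set} $\Lambda\subset\N^D$, that is, a set which is
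downward closed for the coordinatewise order. A standard choice is the
\emph{hyperbolic cross} $\{\nu:\prod_d(\nu_d+1)\leq n\}$. Arithmetic on such
approximations rests on the \emph{truncated product}: given two expansions
indexed by $\Lambda$, compute the $N=|\Lambda|$ coefficients of their product
which are indexed by $\Lambda$. This is the Galerkin product of polynomial chaos
methods \cite{Deb04}. It is also the action of a variable coefficient in a
sparse spectral Galerkin method.

In one variable the choice of basis matters little. Giorgi \cite{Giorgi} proved
that multiplication in Chebyshev basis and in monomial basis reduce to each
other in linear time, and any orthogonal basis can be converted to the monomial
one in quasi-linear time \cite{PST98,BSS10}. In several variables, fast
truncated products are known in monomial basis \cite{Schost05,HS13}. They use
the fact that the discarded monomials span an ideal. The discarded orthogonal
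polynomials do not, so converting the bases does not solve the problem. One can
compute the whole product first, but it may have about $N^2$ terms. The
numerical literature avoids this cost by dropping terms \cite{FNV}, or by taking
one operand with few terms \cite{Brumm}. Sparse grid finite elements meet a
similar obstacle with variable coefficients \cite{HemSpr,HarPfl}.

In this work, we find out what becomes of Giorgi's equivalence for truncated
products. Let $\Cost(\Lambda)$ be the least number of arithmetic operations
needed for the truncated product in a given tensor product basis of orthogonal
polynomials, over a field of characteristic zero. The program may depend on
$\Lambda$ and on the basis, and the time needed to build it is not counted. We
prove two results.

The first one is an equivalence with matrix multiplication, valid for each index
set. We attach to $\Lambda$ a number $\W(\Lambda)$, independent of the basis,
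which measures the most expensive batch of rectangular matrix products that fits
into three boxes of $\Lambda$. For every $\eta>0$ there is a constant $c_\eta$
such that
\[
2^{-2D-1}\,\W(\Lambda)\;\leq\;\Cost(\Lambda)\;\leq\;c_\eta^D N^\eta\,\W(\Lambda)
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}). When $D=o(\log N)$, this gives
the cost up to a factor $N^{o(1)}$, and it is at most $N^{\omega/2+o(1)}$, where
$\omega$ is the exponent of matrix multiplication. For every fixed $D\geq3$ the
hyperbolic cross attains the exponent $\omega/2$. This exponent is below $1.186$
by \cite{ADVXXZ}, and at most $9/8$ by the preprint \cite{OAI}.

The second result covers the case where the factor $c_\eta^D$ is too large.
There is an absolute constant $\varepsilon>0$ such that
$\Cost(\Lambda)=O(N^{2-\varepsilon})$, uniformly in the number of variables, the
lower set and the basis (Theorem \ref{thm:anydim}). The algorithm uses a
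decomposition of trilinear forms indexed by the losing positions of the game of
Nim. The analysis uses compactness and gives no numerical value for
$\varepsilon$.

{\it Organization of the paper}. Section \ref{sec:classical} collects the
results that we need on the monomial basis and on matrices. Section
\ref{sec:orth} sets up the problem and reviews the existing methods. Section
\ref{sec:reduction} gives the reduction to matrix multiplication, and Section
\ref{sec:anydim} the algorithm for any number of variables. Section
\ref{sec:equivalence} proves the lower bound and computes the exponents of
hyperbolic crosses.

\section{Classical Multiplication Problems}\label{sec:classical}

Throughout, $\K$ is a field of characteristic zero, $\log$ is in base $2$,
$[n]=\{0,\dots,n-1\}$, and $\Lambda\subset\N^D$ is a lower set with $N\geq2$
elements. The cost of a straight-line program is its number of operations in
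$\K$, constants being free. We write $\Ot(n)$ for $O(n\log^c 2n)$ with absolute
constants.

\subsection{Polynomials in Monomial Basis}

In degree less than $n$, multiplication, evaluation at $n$ points and
interpolation cost $\Ot(n)$ \cite{MCA}. All the first partial derivatives of a
polynomial can be computed for a constant times the cost of the polynomial
\cite{BaurStrassen}. In particular, if a linear map between spaces of dimension
$O(n)$ costs $\Ot(n)$, then so does its transpose.

We cut $\N$ into the \emph{levels} $I_0=\{0\}$ and
$I_k=\{2^{k-1},\dots,2^k-1\}$ for $k\geq1$. The first element of $I_k$ is
$s_k=\lfloor 2^{k-1}\rfloor$, and $s_k+1\geq\max(2^{k-1},2^{k/2})$. A vector
${\bf k}\in\N^D$ is \emph{occupied} if the cell $\prod_d I_{k_d}$ meets
$\Lambda$. In this case
\begin{equation}\label{eq:box}
\prod_d\,[s_{k_d}+1]\subset\Lambda,\qquad\text{hence}\qquad
\prod_d 2^{k_d}\leq 2^DN\quad\text{and}\quad\prod_d 2^{k_d/2}\leq N.
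\end{equation}
For every $\eta>0$, the number $E$ of occupied vectors therefore satisfies
\begin{equation}\label{eq:E}
E\leq\sum_{{\bf k}\in\N^D}\Bigl(N\prod_d2^{-k_d/2}\Bigr)^\eta
=N^\eta\,(1-2^{-\eta/2})^{-D}.
\end{equation}

In monomial basis, the coefficients of a product in the cell of ${\bf k}$ depend
only on the input coefficients in $\prod_d[2^{k_d}]$. Kronecker substitution
gives them by one univariate product of length at most $4^DN$. By (\ref{eq:E}),
the truncated product in monomial basis costs $N^{1+o(1)}$ when $D=o(\log N)$.

\subsection{Matrices}

Let $\omega(x,y,z)$ be the exponent, with respect to $n$, of the product of an
$n^x\times n^y$ matrix by an $n^y\times n^z$ matrix. It is the same for tensor
rank and for the number of operations, and it depends only on the characteristic
of $\K$. It is a symmetric, nondecreasing, continuous, convex and homogeneous
function, and $\omega(x,y,0)=x+y$ \cite{LottiRomani,BCS}. We put
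$\omega=\omega(1,1,1)$ and
\[
\Rk(p_1,p_2,p_3)=2^{\omega(\log p_1,\,\log p_2,\,\log p_3)}.
\]
This is the asymptotic rank of the matrix product of format $(p_1,p_2,p_3)$. We
use two standard facts.

\begin{itemize}
\item[(M1)] For every $\eta>0$, a product of format $(p_1,p_2,p_3)$ costs
$O_\eta\bigl((p_1p_2p_3)^\eta\,\Rk(p_1,p_2,p_3)\bigr)$. The bound is uniform in
the format: rounding the ratios $\log p_e/\log(p_1p_2p_3)$ up to multiples of a
small constant leaves finitely many triples of exponents.
\item[(M2)] The direct sum of $m$ such products has rank at least
$m\,\Rk(p_1,p_2,p_3)$. Indeed, rank is at least asymptotic rank, and by
Strassen's spectral theorem \cite{Strassen88} asymptotic rank is the maximum of
a family of functions which are additive under direct sums.
\end{itemize}

\section{Truncated Multiplication in Orthogonal Bases}\label{sec:orth}

An \emph{orthogonal family} is given by $P_{-1}=0$, $P_0=1$ and
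\[
xP_i=P_{i+1}+\alpha_iP_i+\beta_iP_{i-1},\qquad
\alpha_i,\beta_i\in\K,\quad\beta_i\neq0\text{ for }i\geq1.
\]
Taking the polynomials monic changes our costs by $O(N)$ only. In degree less
than $n$, the conversions between any orthogonal family and the monomial basis
cost $\Ot(n)$ in both directions \cite[Theorem 1]{BSS10}.

Let $L(f)$ be the coefficient of $P_0$ in $f$. By Favard's theorem,
$L(P_iP_j)=0$ for $i\neq j$ and $L(P_i^2)\neq0$. The numbers
$\tau(i,j,l)=L(P_iP_jP_l)$ thus have the following properties:
\begin{equation}\label{eq:triangle}
\begin{gathered}
\tau\text{ is symmetric},\qquad\tau(0,0,0)=1,\\
\tau(i,j,l)=0\text{ if one index exceeds the sum of the other two.}
\end{gathered}
\end{equation}
We identify $\tau$ with the trilinear form $\sum\tau(i,j,l)f_ig_jh_l=L(fgh)$.

In $D$ variables, each variable $x_d$ has its own orthogonal family $P^{(d)}$,
with form $\tau_d$, and the basis is $P_\nu=\prod_dP^{(d)}_{\nu_d}(x_d)$. For
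$f,g,h\in\K^\Lambda$, we put
\begin{equation}\label{eq:Theta}
\Theta(f,g,h)=\sum_{\nu,\mu,\lambda\in\Lambda}f_\nu\,g_\mu\,h_\lambda
\prod_{d=1}^D\tau_d(\nu_d,\mu_d,\lambda_d).
\end{equation}
Up to a nonzero constant, the coefficient of $P_\lambda$ in
$(\sum f_\nu P_\nu)(\sum g_\mu P_\mu)$ is $\partial\Theta/\partial h_\lambda$.
By \cite{BaurStrassen}, a program of cost $t$ for $\Theta$ gives
$\Cost(\Lambda)=O(t+N)$. Our algorithms will evaluate $\Theta$, in which the
three operands play the same role.

\subsection{Existing Algorithms}\label{sec:existing}

The direct method runs through the nonzero terms of (\ref{eq:Theta}). Already in
one variable, their number is quadratic for Chebyshev polynomials and cubic for
Legendre polynomials. A second method computes the whole product, which is
indexed by the lower set $\Lambda+\Lambda$. With conversions in one variable at
a time and the evaluation scheme of \cite{HS13}, it costs
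$D\cdot\Ot(|\Lambda+\Lambda|)$. On a hyperbolic cross with fixed $D\geq2$, this
is $N^{2+o(1)}$.

In Chebyshev basis one can also pass to Laurent polynomials with at most $2^DN$
terms. The hashing method of \cite{KPS} for sets known in advance then adapts to
give a cost $2^{O(D)}\Ot(N^{3/2})$. This relies on the product formula of
Chebyshev polynomials, and the bound is exponential in $D$.

\subsection{An Example}

Take three variables $x,y,z$, and let
\[
f=\sum_{i,j<p}A_{ij}P_i(x)P_j(y),\qquad g=\sum_{j,l<p}B_{jl}P_j(y)P_l(z).
\]
The coefficient of $P_i(x)P_l(z)$ in $fg$ is $\sum_jA_{ij}L(P_j^2)B_{jl}$, and
all these indices lie in the hyperbolic cross with $n=p^2$. So the truncated
product contains a matrix product. We show next that, in few variables, matrix
products account for essentially all of its cost.

\section{Reduction To Matrix Multiplication}\label{sec:reduction}

\subsection{Unbalanced Products in One Variable}

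To multiply a short operand by a long one, we cut the long one into blocks and
move each block to low degree. The move uses associated polynomials, as fast
polynomial transforms do \cite{PST98}. All the blocks then share the same values
of the short operand.

\begin{lemma}\label{lem:split}
Let $m,u\geq1$. There are linear forms $\varphi_t$, $\psi_{t,j}$, $\chi_{t,j}$
such that
\[
L(fgh)=\sum_{t\in[3m]}\ \sum_{j\in[u]}\varphi_t(f)\,\psi_{t,j}(g)\,\chi_{t,j}(h)
\]
whenever $\deg f<m$ and $\deg g<mu$. All the $\varphi_t$ can be evaluated in
$\Ot(m)$ operations, and all the $\psi_{t,j}$ and $\chi_{t,j}$ in $\Ot(mu)$
operations. If $m=1$, then $\varphi_t(f)=f_0$.
\end{lemma}

\begin{proof}
For $b\geq0$, let $(S^b_i)_i$ be the orthogonal family with coefficients
$\alpha_{b+i},\beta_{b+i}$, and let $\sigma_b$ be the linear map sending $S^b_i$
to $P_{b+i}$. The recurrences give $\sigma_b(xS_i^b)=x\,\sigma_b(S_i^b)$ for
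$i\geq1$, and multiplication by $x$ lowers an index by at most one. By induction
on the degree of $f$,
\begin{equation}\label{eq:local}
\sigma_b(fG)=f\,\sigma_b(G)
\end{equation}
when $G$ is a combination of the $S_i^b$ with $i\geq\deg f$. For $b=0$ the map
$\sigma_b$ is the identity, and (\ref{eq:local}) holds for all $G$.

Put $b_j=\max(0,(j-1)m)$. The part of $g$ with indices $jm,\dots,jm+m-1$ can be
written $\sigma_{b_j}(G_j)$ with $\deg G_j<2m$, and (\ref{eq:local}) applies to
$G_j$. Let $\ell_t$ be the Lagrange polynomials for the points $t\in[3m]$. Since
$\deg fG_j<3m$, we have
\[
fg=\sum_j\sigma_{b_j}(fG_j)=\sum_{t,j}f(t)\,G_j(t)\,\sigma_{b_j}(\ell_t).
\]
We take $\varphi_t(f)=f(t)$, $\psi_{t,j}(g)=G_j(t)$ and
$\chi_{t,j}(h)=L(\sigma_{b_j}(\ell_t)\,h)$.

The values of $f$, and those of each $G_j$, need one conversion and one
multipoint evaluation of size $O(m)$. For fixed $j$, the map from $(v_t)_t$ to
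the coefficients of $\sum_tv_t\ell_t$ in the family $S^{b_j}$ is an
interpolation followed by a conversion. Its transpose, applied to the numbers
$L(P_l^2)h_l$ for $b_j\leq l<b_j+3m$, gives the $\chi_{t,j}(h)$. Each $j$ thus
costs $\Ot(m)$.
\end{proof}

Now restrict each of the three operands to one level, and let
$k\leq k'\leq k''$ be these levels in sorted order. We call the triple of levels
\emph{active} if $k''\leq\min(k'+1,2k')$. By (\ref{eq:triangle}), $\tau$
vanishes on the other triples. Note that every active triple except $(0,0,0)$
has $k'\geq1$.

On an active triple, we use the symmetry of $\tau$ and apply Lemma
\ref{lem:split} with
\begin{equation}\label{eq:mu}
m=2^k,\qquad u=2^{k'-k}.
\end{equation}
An operand of level $k$ takes the role of $f$ and is called \emph{short}.
Another one, of level $k'$, takes the role of $g$. This gives $3\cdot2^{k'}$
products of three linear forms. An operand of level $q$ is involved in at most
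$3\cdot2^q$ distinct forms, which cost $\Ot(2^q)$ in all.

\subsection{Several Variables}

Restrict $f$, $g$ and $h$ to three occupied cells, completing them with zeros
outside $\Lambda$. Assume that the triple of levels is active in each variable
$d$, and let $m_d,u_d$ be given by (\ref{eq:mu}). For $e=1,2,3$, let $J_e$ be
the set of variables in which the $e$-th operand is the short one.

We take the tensor product of the $D$ identities of Lemma \ref{lem:split}. It is
a sum over $t\in\prod_d[3m_d]$ and over $j_e\in\prod_{d\in J_e}[u_d]$ for
$e=1,2,3$. The form applied to the $e$-th operand does not depend on $j_e$. The
restriction of $\Theta$ to the three cells is therefore
\begin{equation}\label{eq:trace}
\sum_t\ \sum_{j_1,j_2,j_3}F_t[j_2,j_3]\;G_t[j_3,j_1]\;H_t[j_1,j_2]
=\sum_t\operatorname{tr}(F_tG_tH_t),
\end{equation}
where the matrices $F_t$, $G_t$, $H_t$ are linear in $f$, $g$, $h$ respectively.
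This gives Algorithm {\tt TM-Matrix}.

\begin{algorithm}[!ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\caption{{\tt TM-Matrix}}
\Input{$f,g,h\in\K^\Lambda$.}
\Output{$\Theta(f,g,h)$.}
$v:=0$\;
\ForEach{triple of occupied cells which is active in every variable}{
compute the $F_t,G_t,H_t$ by applying Lemma \ref{lem:split} along one axis after
another\;
$v:=v+\sum_t\operatorname{tr}(F_tG_tH_t)$, using fast matrix multiplication\;}
\Return $v$\;
\end{algorithm}

\subsection{Complexity Analysis}

The formats which occur in (\ref{eq:trace}) are controlled by the boxes
contained in $\Lambda$.

\begin{definition}\label{def:shape}
Let $J_1,J_2,J_3$ be a partition of $\{1,\dots,D\}$, with empty parts allowed,
and let $m_d,u_d$ be positive integers. Assume that $\Lambda$ contains the three
boxes
\[
\prod_{d\in J_e}[m_d]\times\prod_{d\notin J_e}[m_du_d],\qquad e=1,2,3.
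\]
With $m=\prod_dm_d$ and $p_e=\prod_{d\in J_e}u_d$, we call $(m;p_1,p_2,p_3)$ a
\emph{shape} of $\Lambda$. We let $\W(\Lambda)$ be the maximum of
$m\,\Rk(p_1,p_2,p_3)$ over all shapes.
\end{definition}

The volumes of the three boxes give
\begin{equation}\label{eq:volumes}
mp_2p_3\leq N,\qquad mp_1p_3\leq N,\qquad mp_1p_2\leq N.
\end{equation}

\begin{thm}\label{thm:upper}
For every $\eta>0$ there is a constant $c_\eta$ such that, for all $D$, all
orthogonal families and all lower sets $\Lambda\subset\N^D$ of size $N$,
\[
\Cost(\Lambda)\leq c_\eta^D\,N^\eta\,\W(\Lambda).
\]
Moreover $\W(\Lambda)\leq N^{\omega/2}$, and $\W(\Lambda)\leq N$ if $D\leq2$.
\end{thm}

\begin{proof}
The algorithm is correct by (\ref{eq:trace}) and trilinearity. Its loop runs at
most $E^3$ times. Consider one pass.

For an operand in the cell of ${\bf k}$, every intermediate array has side at
most $3\cdot2^{k_d}$ along the axis $d$. By (\ref{eq:box}), the matrices are
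obtained in $D\,6^D\,\Ot(N)$ operations.

Put $m'_d=\lceil m_d/2\rceil$ and $u'_d=\lceil u_d/2\rceil$. If
$k\leq k'\leq k''$ are the levels in the variable $d$, then $m'_d\leq s_k+1$ and
$m'_du'_d\leq s_{k'}+1\leq s_{k''}+1$. By (\ref{eq:box}), these integers define
a shape $(m';p_1',p_2',p_3')$ of $\Lambda$. The index $t$ takes at most $6^Dm'$
values. Cutting each range $[u_d]$ into at most two parts splits each trace into
at most $2^D$ traces of format $(p_1',p_2',p_3')$. We have
$p_1'p_2'p_3'\leq N^{3/2}$ by (\ref{eq:volumes}). So by (M1), the sum
(\ref{eq:trace}) costs $O_\eta(12^DN^{3\eta/2}\,\W(\Lambda))$.

Taking all $u_d=1$ in Definition \ref{def:shape} shows that the box in
(\ref{eq:box}) has at most $\W(\Lambda)$ points. The cell of ${\bf k}$ has no
more points than this box, so $N\leq E\,\W(\Lambda)$. The first claim now
follows from (\ref{eq:E}), after dividing $\eta$ by a constant.

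For the second claim, let $x\leq y\leq z$ be the logarithms of $p_1,p_2,p_3$.
Convexity, homogeneity and $\omega\geq2$ give
\[
\omega(x,y,z)\leq\omega(x,x,x)+\omega(0,y-x,z-x)
=\omega x+(y+z-2x)\leq\tfrac{\omega}{2}(y+z).
\]
Hence $m\,\Rk(p_1,p_2,p_3)\leq N^{\omega/2}$ by (\ref{eq:volumes}). If $D\leq2$,
one of the $J_e$ is empty. Then $x=0$ and $m\,\Rk(p_1,p_2,p_3)\leq N$.
\end{proof}

\section{The Case of Many Variables}\label{sec:anydim}

Algorithm {\tt TM-Matrix} loses a constant factor in each variable. Since $D$
can be as large as $N-1$, a bound valid for all $D$ cannot afford such a loss.
We now remove the variables one at a time, and choose at each step a
decomposition adapted to the current index sets.

\subsection{Decompositions With a Given Pattern}

A \emph{pattern} is a multiset $\Pi$ of triples in $\N^3$, with finite
multiplicities. A trilinear form in finitely supported sequences $f,g,h$
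\emph{admits} $\Pi$ if it can be written
\[
\sum_{\pi=(i,j,l)\in\Pi}\varphi_\pi(f)\,\psi_\pi(g)\,\chi_\pi(h),
\]
where the linear forms $\varphi_\pi$, $\psi_\pi$, $\chi_\pi$ involve only the
coefficients of index at least $i$, $j$, $l$ respectively.

The reason for this definition is as follows. The slices
$A_i=\{\nu':(i,\nu')\in A\}$ of a lower set $A$ are lower sets, and
$A_0\supset A_1\supset\cdots$. If $f$ is an array supported on $A$ and we apply
$\varphi_\pi$ along the first axis, the result is supported on $A_i$. A pattern
thus reduces a problem on three lower sets $(A,B,C)$ to problems on the triples
$(A_i,B_j,C_l)$, with one variable less.

Let $\oplus$ be the bitwise exclusive or. For $n$ a power of two, we use three
patterns:
\begin{itemize}
\item $X_n$ is the set of $(i,j,l)\in[n]^3$ with $i\oplus j\oplus l=0$;
\item $Y_n$ consists of $n(n+1)/2$ copies of $(0,0,0)$;
\item $Z_n$ contains $4\cdot2^{k'}$ copies of $(s_{k_1},s_{k_2},s_{k_3})$ for
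each active triple $(k_1,k_2,k_3)$ whose largest level exceeds $\log n$, where
$k'$ is the middle level.
\end{itemize}
The advantage of $X_n$ is that any two entries of a triple determine the third.
This fails for the triples $(i,j,|i-j|)$ given by schoolbook multiplication.

To make $X_n$ available, we deform the forms $\tau_d$. Let $\xi(i,j,l)$ be $1$
if $i\oplus j\oplus l=0$ and $0$ otherwise, and put
\begin{equation}\label{eq:deform}
\tilde\tau_d=z\,\tau_d+(1-z)\,\xi,\qquad
\Ring=\K[z]/(z^{\lfloor3\log N\rfloor+1}).
\end{equation}
Since $i\oplus j\leq i+j$, the forms $\tilde\tau_d$ still satisfy
(\ref{eq:triangle}). Computing through a deformation goes back to Bini
\cite{Bini}, and was applied to power series in \cite{Schost05}. The next lemma
is a version, respecting the order of the indices, of the tangent space argument
which relates generic tensor rank to rook coverings \cite{CGG}. The covering
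that we need is Bouton's winning strategy for Nim \cite{Bouton}.

\begin{lemma}\label{lem:nim}
Let $n$ be a power of two. Every trilinear form over $\Ring$ with indices in
$[n]^3$ which is congruent to $\xi$ modulo $z$ admits $X_n$.
\end{lemma}

\begin{proof}
Modulo $z$, take $\varphi_\pi=f_i$, $\psi_\pi=g_j$ and $\chi_\pi=h_l$ for
$\pi=(i,j,l)\in X_n$. Suppose that these forms have been lifted to a
decomposition with pattern $X_n$ which is correct modulo $z^r$, with $r\geq1$.
Modulo $z^{r+1}$, the missing part is a sum of terms $c\,z^rf_ig_jh_l$ with
$c\in\K$.

Consider one such term and put $y=i\oplus j\oplus l$. If $y\neq0$, the leading
bit of $y$ is set in one of the three indices, say $i$, and then $i\oplus y<i$.
If $y=0$, then $i\oplus y=i$. In both cases $\pi=(i\oplus y,j,l)$ lies in $X_n$,
and $\varphi_\pi$ is allowed to involve $f_i$. We add $c\,z^rf_i$ to
$\varphi_\pi$. Since $\psi_\pi\chi_\pi\equiv g_jh_l$ modulo $z$, this adds
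exactly $c\,z^rf_ig_jh_l$ modulo $z^{r+1}$, and no form changes modulo $z$.
After treating all the terms, the decomposition is correct modulo $z^{r+1}$.
\end{proof}

\begin{lemma}\label{lem:admits}
For $n$ a power of two, $\tilde\tau_d$ admits the patterns $X_n\cup Z_n$ and
$Y_n\cup Z_n$ over $\Ring$. For each triple of levels in $Z_n$, the forms
applied to an operand of level $q$ involve only this level. They cost
$\Ot(2^q)$ operations in $\Ring$ if $q\geq1$, and nothing if $q=0$.
\end{lemma}

\begin{proof}
The restriction of $\tilde\tau_d$ to $[n]^3$ admits $X_n$ by Lemma
\ref{lem:nim}. It is symmetric in $f$ and $g$, so Karatsuba's identity
$f_ig_j+f_jg_i=(f_i+f_j)(g_i+g_j)-f_ig_i-f_jg_j$ writes it with $n(n+1)/2$
products. Hence it also admits $Y_n$.

The rest of $\tilde\tau_d$ is the sum of its restrictions to the active triples
of levels which define $Z_n$. Fix one of them, with sorted levels
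$k\leq k'\leq k''$. Lemma \ref{lem:split} writes $\tau_d$ on this triple with
$3\cdot2^{k'}$ products. The form $\xi$ vanishes on it unless $k''=k'$. In that
case it equals $2^{-k'}\sum_t\hat f_t\hat g_t\hat h_t$, where the hat is the
Walsh--Hadamard transform of length $2^{k'}$. This adds $2^{k'}$ products. The
transform of the short operand depends only on $t$ modulo $2^k$, so it costs
$\Ot(2^k)$.

We put all scalar factors on an operand which is not the short one. As
$k'\geq1$, an operand of level $0$ is short, and each form applied to it is its
coefficient of index $0$.
\end{proof}

\subsection{Choosing a Pattern}

For nonnegative sequences $a,b,c$, define the \emph{weight}
\[
w_\theta(\Pi)=\sum_{(i,j,l)\in\Pi}(a_ib_jc_l)^\theta,
\qquad\text{and put}\qquad\rho=3-a_0-b_0-c_0.
\]
In the algorithm, $a,b,c$ are the relative sizes of the slices. The value
$\theta=2/3$ corresponds to a quadratic cost, so we need weights at most $1$ for
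some smaller $\theta$.

\begin{lemma}\label{lem:weight}
There are absolute constants $\theta\in[3/5,2/3)$, $\delta>0$, $\rho_0>0$ and
$n_0$ with the following property. For all nonincreasing nonnegative sequences
$a,b,c$, each of sum $1$, one of the patterns $\Pi=X_n\cup Z_n$ or
$\Pi=Y_n\cup Z_n$ with $n\leq n_0$ satisfies
\[
w_\theta(\Pi)\leq1-\delta\rho.
\]
If $\rho<\rho_0$, one can take $\Pi=X_1\cup Z_1$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of triples of nonincreasing nonnegative sequences, each
of sum at most $1$. It is compact for pointwise convergence, and $\rho$ is
continuous on it. Let $\theta$ range over $[3/5,2/3]$.

\smallskip
{\it The weight of $Z_n$.} On $\Omega$ we have $a_i\leq1/(i+1)$ for all $i$, and
$a_i\leq(1-a_0)/i\leq\rho/i$ for $i\geq1$. The same holds for $b$ and $c$. An
active triple with sorted levels $k\leq k'\leq k''$ and $k'\geq1$ thus
contributes at most
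\[
4\cdot2^{k'}\bigl(2^{1-k}\,(2^{1-k'}\rho)^2\bigr)^\theta
=O\bigl(\rho^{6/5}\,2^{-3k/5}\,2^{-k'/5}\bigr).
\]
At most $12$ active triples share the same pair $(k,k')$, and $k'\geq\log n$ in
$Z_n$. So there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:tail}
w_\theta(Z_n)\leq C_0\,\rho^{6/5}\,n^{-1/5}.
\end{equation}
In particular, the series defining the weights of our patterns converge
uniformly. These weights are therefore continuous on $\Omega\times[3/5,2/3]$.

\smallskip
{\it Small $\rho$.} We have
$w_\theta(X_1)=(a_0b_0c_0)^\theta\leq\exp(-3\rho/5)$. By (\ref{eq:tail}), there
is $\rho_0>0$, independent of $\theta$, such that
$w_\theta(X_1\cup Z_1)\leq1-\rho/2$ for $\rho<\rho_0$.

\smallskip
{\it A fixed point of $\Omega$ with $\rho\geq\rho_0$.} We claim that some
pattern $X_n\cup Z_n$ or $Y_n\cup Z_n$ has $w_{2/3}<1$. By the inequality of
arithmetic and geometric means,
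\[
S:=\sum_{i\oplus j\oplus l=0}(a_ib_jc_l)^{2/3}
\leq\sum_{i\oplus j\oplus l=0}\frac{a_ib_j+b_jc_l+a_ic_l}{3}\leq1.
\]
The last step holds because two indices determine the third. If $S<1$, then
$X_n\cup Z_n$ is suitable for large $n$, by (\ref{eq:tail}).

If $S=1$, the three sequences have sum $1$, and $a_ib_j=b_jc_l=a_ic_l$ whenever
$i\oplus j\oplus l=0$. The triple $(0,0,0)$ gives $a_0=b_0=c_0>0$. The triples
$(0,j,j)$ and $(j,j,0)$ then give $a_j=b_j=c_j\in\{0,a_0\}$. So the three
sequences are equal to $1/n$ on some $[n]$ and vanish elsewhere. For
$i,j\in[n]$, we get $c_{i\oplus j}=a_i>0$. Thus $[n]$ is a group for $\oplus$,
and $n$ is a power of two. Also $n\geq2$, because $\rho>0$. Every triple of
$Z_n$ has an entry at least $n$, hence
\[
w_{2/3}(Y_n\cup Z_n)=\frac{n(n+1)}{2}\cdot\frac1{n^2}<1.
\]
This proves the claim.

\smallskip
{\it Uniformity.} By continuity, each point with $\rho\geq\rho_0$ has a
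neighborhood $U$, numbers $\theta_U\in[3/5,2/3)$ and $\delta_U>0$, and a pattern
whose weight is at most $1-\delta_U$ on $U\times[\theta_U,2/3]$. Finitely many
of these neighborhoods cover the compact set $\{\rho\geq\rho_0\}$. Let $\theta$
be the largest of their $\theta_U$, and $n_0$ the largest $n$ that they use.
Since $\rho\leq3$, the minimum of $1/2$ and of the $\delta_U/3$ is a suitable
$\delta$.
\end{proof}

\subsection{The Recursive Algorithm}

For lower sets $A,B,C$, let $\tilde\Theta$ be the form (\ref{eq:Theta}) with
$\tilde\tau_d$ in place of $\tau_d$, summed over $A\times B\times C$. By
(\ref{eq:triangle}), a nonzero term has $\lambda\leq\nu+\mu$. The set $A+B$ is a
lower set, so such a $\lambda$ lies in $A+B$. We may therefore replace $C$ by
$C\cap(A+B)$, and likewise for $A$ and $B$. We call \emph{pruning} the
repetition of these replacements until nothing changes. It only discards inputs,
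so it uses no arithmetic operation. After pruning, the size of each set is at
most the product of the sizes of the other two.

\begin{algorithm}[!ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\caption{{\tt TM-Nim}}
\Input{nonempty lower sets $A,B,C$ in the remaining variables, and
$f\in\Ring^A$, $g\in\Ring^B$, $h\in\Ring^C$.}
\Output{$\tilde\Theta(f,g,h)\in\Ring$.}
\lIf{no variable remains}{\Return $fgh$}
prune $(A,B,C)$\;
choose $\Pi$ by Lemma \ref{lem:weight} for $a_i=|A_i|/|A|$, $b_j=|B_j|/|B|$,
$c_l=|C_l|/|C|$\;
discard the $(i,j,l)\in\Pi$ for which $A_i$, $B_j$ or $C_l$ is empty\;
apply the forms of Lemma \ref{lem:admits} to $f,g,h$ along the first axis\;
\Return $\displaystyle\sum_{\pi=(i,j,l)\in\Pi}
\mbox{\tt TM-Nim}\bigl(A_i,B_j,C_l,\varphi_\pi(f),\psi_\pi(g),\chi_\pi(h)\bigr)$\;
\end{algorithm}

All the choices in Algorithm {\tt TM-Nim} depend only on the index sets. It
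therefore unrolls into a straight-line program, in which an array used by
several calls is computed once.

\subsection{Complexity Analysis}

\begin{thm}\label{thm:anydim}
There are absolute constants $\varepsilon>0$ and $c$ such that
$\Cost(\Lambda)\leq c\,N^{2-\varepsilon}$ for all $D$, all orthogonal families
and all lower sets $\Lambda\subset\N^D$ of size $N$.
\end{thm}

\begin{proof}
Algorithm {\tt TM-Nim} is correct by Lemma \ref{lem:admits}. We run it on
$A=B=C=\Lambda$, so all the sets that occur have size at most $N$. We first
count operations in $\Ring$. For one call, after pruning, put
\[
M=\max(|A|,|B|,|C|),\qquad\Phi=(|A|\,|B|\,|C|)^\theta.
\]
Pruning ensures $M^2\leq|A|\,|B|\,|C|$. Since $\theta\geq1/2$, we get
$M\leq\Phi$.

\smallskip
{\it The linear forms of one call.} Only $O(\log^3N)$ triples of levels of $Z_n$
are not discarded. Fix one, and let $q$ be the level of $f$. If $q=0$, there is
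nothing to compute for $f$. Otherwise we apply the forms only to the fibers of
$A$, along the first axis, which meet $I_q$. Each one costs $\Ot(2^q)$ and has
at least $2^{q-1}$ points whose first coordinate is nonzero. The set $A$ has
$(1-a_0)|A|\leq\rho M$ such points. The same holds for $g$ and $h$.

The forms attached to $X_n$ or $Y_n$ cost $O(M)$, since $n\leq n_0$. This is
$O(\rho M)$ if $\rho\geq\rho_0$. If $\rho<\rho_0$, we use $X_1$, whose forms
$f_0,g_0,h_0$ are free. All the linear forms of the call thus cost at most
$\Gamma\rho\,\Phi$, where $\Gamma=(\log2N)^{O(1)}$ is the same for all calls.

\smallskip
{\it The recursion.} Let $\kappa=\max(3,\Gamma/\delta)$. We show by induction on
the number of remaining variables that a call costs at most $\kappa\Phi-1$. With
no variable left, $\Phi=1$ and there are two multiplications.

Otherwise let $r\geq1$ be the number of recursive calls. The call attached to
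$(i,j,l)$ has its own $\Phi$ at most $(a_ib_jc_l)^\theta\,\Phi$, since pruning
can only decrease it. The results are summed with $r-1$ additions. By Lemma
\ref{lem:weight}, the total cost is at most
\[
\Gamma\rho\,\Phi+\bigl(\kappa\Phi\,w_\theta(\Pi)-r\bigr)+(r-1)
\leq\Gamma\rho\,\Phi+\kappa\Phi(1-\delta\rho)-1\leq\kappa\Phi-1.
\]
Hence $\tilde\Theta$ is evaluated on $\Lambda$ with at most $\kappa N^{3\theta}$
operations in $\Ring$. Each one costs $O(\log^2N)$ operations in $\K$.

\smallskip
{\it Removing the deformation.} A point of $\Lambda$ with $s$ nonzero
coordinates has at least $2^s$ points of $\Lambda$ below it, so $s\leq\log N$.
Since $\tilde\tau_d(0,0,0)=1$, each coefficient
$\prod_d\tilde\tau_d(\nu_d,\mu_d,\lambda_d)$ has degree at most $3\log N$ in
$z$. For $f,g,h\in\K^\Lambda$, the value computed in $\Ring$ therefore
determines the polynomial $\tilde\Theta(f,g,h)\in\K[z]$. By (\ref{eq:deform}),
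its value at $z=1$ is $\Theta(f,g,h)$. We obtain
$\Cost(\Lambda)=\Ot(N^{3\theta})$, and any positive $\varepsilon<2-3\theta$ is
suitable.
\end{proof}

\section{Equivalence With Matrix Multiplication}\label{sec:equivalence}

We now show that every shape of $\Lambda$ is contained in the truncated product,
up to a constant factor per variable.

\begin{thm}\label{thm:lower}
For all $D$, all orthogonal families and all finite lower sets
$\Lambda\subset\N^D$, we have $\Cost(\Lambda)\geq2^{-2D-1}\,\W(\Lambda)$.
Consequently, if $D=o(\log N)$, then
\[
\Cost(\Lambda)=N^{o(1)}\,\W(\Lambda)
\]
in every tensor product basis of orthogonal polynomials.
\end{thm}

\begin{proof}
We start with one variable and integers $m,u\geq1$. Put
$\bar m=\lceil m/4\rceil$ and $v=2\bar m-2$, so that $2v<m$. If $\deg U\leq v$,
the recurrence shows that $UP_{jm+v}$ is a combination of
$P_{jm},\dots,P_{jm+2v}$. For $j\in[u]$, these ranges of indices are disjoint
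and lie in $[mu]$. Hence the map
\[
(U_j)_{j\in[u]}\longmapsto\sum_jU_j\,P_{jm+v},\qquad\deg U_j\leq v,
\]
is injective, with values of degree less than $mu$. The pairing
$(g,h)\mapsto L(gh)$ is nondegenerate in degree less than $mu$. So for
$t\in[\bar m]$ and $j\in[u]$, there is a polynomial $h_{t,j}$ of degree less
than $mu$ such that
\[
L\Bigl(h_{t,j}\sum_{j'}U_{j'}P_{j'm+v}\Bigr)=U_j(t)
\quad\text{for all }(U_{j'})_{j'}.
\]
Let $f_t$ be the Lagrange polynomials for the points $t\in[\bar m]$, and put
$g_{t,j}=f_t\,P_{jm+v}$. Then $\deg f_t<m$ and $\deg g_{t,j}<mu$. Since
$\deg f_tf_{t'}\leq v$, we have
\begin{equation}\label{eq:embed}
L(f_t\;g_{t',j}\;h_{t'',j'})=
\begin{cases}
1&\text{if }t=t'=t''\text{ and }j=j',\\
0&\text{otherwise.}
\end{cases}
\end{equation}

Now take a shape $(m;p_1,p_2,p_3)$ of $\Lambda$. In each variable $d\in J_e$, we
apply this construction to $m_d,u_d$ and give the role of $f$ to the $e$-th
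operand. The tensor products of these polynomials are indexed by the three boxes
of Definition \ref{def:shape}, hence by $\Lambda$. By (\ref{eq:embed}), the
restriction of $\Theta$ to their spans is a sum of
$\prod_d\lceil m_d/4\rceil\geq4^{-D}m$ traces $\operatorname{tr}(F_tG_tH_t)$ of
format $(p_1,p_2,p_3)$, in which all entries are independent variables.

By (M2), $\Theta$ has rank at least $4^{-D}\,\W(\Lambda)$. Up to a scaling of
the outputs, $\Theta$ is the tensor of the truncated product. Over an infinite
field, the number of multiplications and divisions needed to compute a bilinear
map is at least half its rank \cite[Chapter 14]{BCS}. This proves the lower
bound, and Theorem \ref{thm:upper} gives the last claim.
\end{proof}

The quantity $\W$ is easy to evaluate on hyperbolic crosses, including the
anisotropic ones.

\begin{cor}\label{cor:cross}
Fix $D\geq3$ and $1=\gamma_1\geq\gamma_2\geq\dots\geq\gamma_D>0$, and let
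\[
\Lambda_n=\Bigl\{\nu\in\N^D:\prod_d(\nu_d+1)^{1/\gamma_d}\leq n\Bigr\},
\qquad N=|\Lambda_n|.
\]
In every tensor product basis of orthogonal polynomials, as $n\to\infty$,
\[
\Cost(\Lambda_n)=N^{\max\{1,\ \omega(1,\gamma_2,\gamma_3)/2\}+o(1)}.
\]
In particular, the cost on the usual hyperbolic cross is $N^{\omega/2+o(1)}$. It
has the same exponent as in monomial basis if and only if $\omega=2$.
\end{cor}

\begin{proof}
We have $n\leq N\leq n(1+\ln n)^{D-1}$, so it is enough to find the limit of
$\log_n\W(\Lambda_n)$. Take a shape, and number its parts so that all elements
of $J_e$ are at least $e$. Put $y_0=\log_nm$ and
$y_e=\sum_{d\in J_e}\gamma_d^{-1}\log_nu_d$. Then $\log_np_e\leq\gamma_ey_e$,
and so
\[
\log_n\bigl(m\,\Rk(p_1,p_2,p_3)\bigr)\leq
y_0+\omega(\gamma_1y_1,\gamma_2y_2,\gamma_3y_3).
\]
The three boxes give $y_0+y_e+y_{e'}\leq1$ for $1\leq e<e'\leq3$. Together with
nonnegativity, these inequalities define a polytope whose vertices are the
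origin, the four unit vectors and $(0,\frac12,\frac12,\frac12)$. The right-hand
side above is convex in $(y_0,y_1,y_2,y_3)$, so it is largest at a vertex. Its
maximum is thus $\max\{1,\omega(1,\gamma_2,\gamma_3)/2\}$.

The first value is reached by taking $m_1=n$. The second one is reached in the
limit by taking $e\in J_e$ and $u_e=\lfloor n^{\gamma_e/2}\rfloor$ for
$e=1,2,3$. In both cases all the other $m_d$ and $u_d$ are equal to $1$.
\end{proof}

For instance, $\omega(1,1,\gamma)=2$ for $\gamma\leq0.32$ \cite{VXXZ}. The
truncated product on $\Lambda_n$ therefore costs $N^{1+o(1)}$ as soon as
$\gamma_3\leq0.32$. Table \ref{tab:compare} compares our exponents with those of
Section \ref{sec:existing}.

\begin{table}[!ht]
\begin{center}
\caption{Exponent of $N$ in the cost of the truncated product in orthogonal
bases}\label{tab:compare}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
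\hline
\bf Index set & \bf Existing methods & \bf This work\\
\hline
hyperbolic cross, fixed $D\geq3$ & $2$ ($3/2$ for Chebyshev) & exactly $\omega/2$\\
\hline
any lower set, $D=o(\log N)$ & $2$ ($3/2$ for Chebyshev) & exactly $\log_N\W(\Lambda)\leq\omega/2$\\
\hline
any lower set, any $D$ & $2$, with a factor $D$ & at most $2-\varepsilon$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
Extending the bound $N^{\omega/2+o(1)}$ to all $D$ would have a consequence for
graphs. Given a tripartite graph, take one variable per vertex, and let
$\Lambda$ consist of $0$ and of the indicator vectors of the vertices and edges.
If $f,g,h$ are supported on the three classes of edges, then $\Theta$ is, up to
a scaling of the inputs, the weighted sum over all triangles. The method of
Alon, Yuster and Zwick \cite{AYZ} computes this sum with exponent
$2\omega/(\omega+1)$ in the number of edges, and we know of no method with
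exponent $\omega/2$.
\end{remark}

\section{Conclusion}

With $o(\log N)$ variables, all orthogonal bases have the same cost for the
truncated product on a given lower set, up to $N^{o(1)}$, and this cost is that
of a batch of matrix products. It matches the cost in monomial basis on every
lower set in one or two variables. From three variables on, it does so on every
lower set if and only if $\omega=2$. For any number of variables, the cost is
bounded by a fixed power of $N$ below $2$.

The worst-case exponent for unrestricted $D$ remains open. Our results place it
between $\omega/2$ and $2-\varepsilon$, and a quantitative form of Lemma
\ref{lem:weight} would give a value for $\varepsilon$. Our bounds concern exact
arithmetic. We have not implemented the algorithms and make no claim about their
practical speed or numerical stability.

\end{document}
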